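# Stabilization of photon-number states via single-photon corrections: convergence of the unmodified feedback under detection errors and delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the 2012 single-photon feedback experiment of Zhou et al., the controller minimizes the expected squared distance to the goal photon number. Silveira, Pereira da Silva and Rouchon proved convergence in an ideal set-up, for initial states of finite photon-number support, after adding to this criterion a term of gain $\epsilon>0$. Under their irrationality assumptions, we prove almost sure convergence for the unmodified criterion $\epsilon=0$, with ties resolved in favor of the dispersive probe. This holds in the ideal set-up, and for any imperfect but informative detector with any constant delay. We also determine exactly which gains $\epsilon\ge0$ are stabilizing. The initial density operator is arbitrary, provided the controller starts from a distribution with finite second moment that is positive on every occupied level. For a goal other than the vacuum, only finitely many corrections are attempted. Finally, for an imperfect detector and a known initial state with finite second moment, the long-run mean fidelity in a cavity with known damping tends to one as the damping tends to zero.

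## I. INTRODUCTION

The experiment reported in [1] locks a microwave field to a Fock state $\bar\rho=|\bar n\rangle\langle\bar n|$ by sending atoms through a cavity. Each atom serves as a dispersive, non-demolition probe ($u=0$), as a resonant emitter ($u=+1$), or as a resonant absorber ($u=-1$). The controller picks the role that minimizes the expected value of $V(\rho)=\operatorname{Tr}((\mathbf N-\bar n)^2\rho)$, where $\mathbf N$ is the photon-number operator.

This makes $V$ a supermartingale, but not a strict one, and the feedback is discontinuous. For this reason, [2] replaced $V$ by $V-\epsilon\sum_n\langle n|\rho|n\rangle^2$ with $\epsilon>0$. The main theorem of [2] gives almost sure convergence for perfect detection, no delay, and initial states of finite photon-number support. The case $\epsilon=0$ with imperfections and delays was left for future work. The closest later work is [3], by the same authors. According to its abstract, it treats a Lyapunov-based feedback with imperfect measurements and delays, again for finitely supported initial states. We know of no convergence proof for $\epsilon=0$.

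We keep the parameter assumptions of [2] and resolve ties in favor of $u=0$. We consider its ideal set-up, and also a realistic one with an imperfect but informative detector and any constant delay. The results are as follows.

- The feedback is globally stabilizing exactly when $\epsilon\ge0$ lies below an explicit threshold $\epsilon^*>1/2$. In particular, **the criterion of [1] needs no modification** (Theorem 1).
- Convergence holds in trace norm from **every** density operator, if the controller's initial distribution has finite second moment and is positive on the occupied levels. For $\bar n\ge1$, finitely many resonant atoms are sent, and convergence from the initial states of [2] is exponential (Theorem 2).
- In the realistic set-up, from a known initial state with finite second moment, the lock is robust to weak, known cavity damping (Theorem 3).

The difficulty at $\epsilon=0$ is to exclude a regime in which emitters and absorbers are sent forever while their expected benefit tends to zero. For imperfect detectors we use the arbitrarily high levels at which a resonant atom almost completes a whole number of Rabi cycles. These are approximate versions of the trapping states of the micromaser [4]. A maximum principle shows that such a regime cannot populate these levels, whereas detection errors force it to populate them. In the ideal set-up we use a sign argument related to Descartes' rule.

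Several ingredients come from earlier work. The quadratic term, the detector model, the predictor for delays and the use of linearity for a wrongly initialized filter appear in the finite-dimensional theory of [5]. Compactness arguments in Fock space were used in [6] for approximate stabilization by coherent injections. Our limit-set argument is a version of the stochastic invariance principle [7]. Obtaining robustness by allowing all resolutions of ties follows the theory of stochastic difference inclusions [8]. Robustness of continuously monitored quantum systems is studied in [9].

Section II describes the models. Section III states the results and deduces the general case from the diagonal one. Section IV gives two examples. Sections V and VI prove Theorems 1 and 3, and Section VII concludes. Two lemmas are proved in the Appendix.

## II. IDEAL AND REALISTIC MARKOV MODELS

Let $\mathbb D$ be the set of density operators on the Hilbert space with orthonormal basis $|n\rangle$, $n\in\mathbb N=\{0,1,\dots\}$, and let $U=\{-1,0,1\}$. With $\varphi_n=(\phi_0n+\phi_R)/2$ and $\vartheta_n=\theta_0\sqrt n/2$, the measurement operators of [2] are
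$$
\begin{aligned}
\mathbf M_g(0)|n\rangle&=\cos\varphi_n\,|n\rangle,&\mathbf M_e(0)|n\rangle&=\sin\varphi_n\,|n\rangle,\\
\mathbf M_g(+1)|n\rangle&=\sin\vartheta_{n+1}\,|n+1\rangle,&\mathbf M_e(+1)|n\rangle&=\cos\vartheta_{n+1}\,|n\rangle,\\
\mathbf M_g(-1)|n\rangle&=\cos\vartheta_n\,|n\rangle,&\mathbf M_e(-1)|n\rangle&=\sin\vartheta_n\,|n-1\rangle .
\end{aligned}\tag{1}
$$
Throughout, $\bar n\in\mathbb N$ is fixed and, as in [2],
$$
\phi_0/\pi\notin\mathbb Q,\qquad(\theta_0/\pi)^2\notin\mathbb Q,\qquad\phi_R=\pi/2-\bar n\phi_0. \tag{2}
$$

An atom leaving in the state $y\in\{g,e\}$ produces a reading $z$ in a finite set $Z$ with known probability $\eta(z|y)$. Readings that are impossible for both values of $y$ are removed from $Z$. Put
$$
\mathbb L_{u,z}(\rho)=\sum_{y}\eta(z|y)\,\mathbf M_y(u)\rho\,\mathbf M_y^\dagger(u).
$$
At step $k$, the reading $z_k=z$ has probability $\operatorname{Tr}\mathbb L_{u_k,z}(\rho_k)$, and
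$$
\rho_{k+1}=\mathbb L_{u_k,z_k}(\rho_k)\big/\operatorname{Tr}\mathbb L_{u_k,z_k}(\rho_k). \tag{3}
$$

Let $\mathcal F_k=\sigma(z_0,\dots,z_{k-1})$ and let $\tau\in\mathbb N$ be the delay. The controls $u_0,\dots,u_{\tau-1}$ are fixed arbitrarily. A *strategy* is a map $\psi$ from finite words of readings to $U$, and it sets $u_{k+\tau}=\psi(z_0,\dots,z_{k-1})$.

**Definition 1.** The set-up is *ideal* if $\tau=0$, $Z=\{g,e\}$ and $\eta(z|y)=\delta_{zy}$. It is *realistic* if $\tau$ is arbitrary and the detector is

- *informative:* $\eta(\cdot|g)\ne\eta(\cdot|e)$;
- *imperfect:* some reading $\zeta_*$ satisfies $\eta(\zeta_*|g)\,\eta(\zeta_*|e)>0$.

Realistic detectors may miss atoms, confuse $g$ with $e$, or do both. The control problem is to make $\rho_k$ converge to $\bar\rho$ almost surely.

## III. STABILIZATION OF FOCK STATES

### A. Diagonal case

We identify a diagonal state with a probability vector $p$ on $\mathbb N$, and write $\delta_n$ for $|n\rangle\langle n|$. We say that $p$ *charges* $n$ if $p(n)>0$. Put
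$$
s_n=\sin^2\vartheta_n,\qquad c_n=\cos^2\varphi_n=\tfrac12\big(1-\sin(\phi_0(n-\bar n))\big).
$$
By (2), $0<s_n<1$ for $n\ge1$, and the $c_n$ are pairwise distinct elements of $(0,1)$. Hence
$$
\ell_z(n)=c_n\eta(z|g)+(1-c_n)\eta(z|e)
$$
is always positive, and $\ell_z$ is injective whenever $\eta(z|g)\ne\eta(z|e)$.

Under the control $u$, the photon number *jumps* from $n$ to $n+u$ with probability $j_u(n)$, where $j_{+1}(n)=s_{n+1}$, $j_{-1}(n)=s_n$ and $j_0(n)=0$. We call $u$ *idle at $n$* if $j_u(n)=0$. This means that $u=0$, or that $u=-1$ and $n=0$.

For $u=\pm1$, let $a_{u,z}$ and $b_{u,z}$ be the probabilities of the reading $z$ without and with a jump:
$$
a_{+1,z}=b_{-1,z}=\eta(z|e),\qquad b_{+1,z}=a_{-1,z}=\eta(z|g).
$$
Then $\mathbb L_{u,z}$ acts on diagonal states by
$$
\begin{aligned}
(L_{0,z}p)(n)&=\ell_z(n)p(n),\\
(L_{u,z}p)(n)&=a_{u,z}(1-j_u(n))p(n)+b_{u,z}\,j_u(n-u)p(n-u),\quad u=\pm1,
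\end{aligned}\tag{4}
$$
where terms at level $-1$ are zero. Define
$$
P_{u,z}(p)=\sum_n(L_{u,z}p)(n),\qquad\Phi_{u,z}p=\frac{L_{u,z}p}{P_{u,z}(p)},
$$
$$
K_u=\sum_zL_{u,z},\qquad J_u(p)=\sum_nj_u(n)p(n).
$$
Note that $K_0$ is the identity and that $J_u(p)<1$.

With $d(n)=(n-\bar n)^2$ and $|p|_2^2=\sum_np(n)^2$, set
$$
V(p)=\sum_nd(n)p(n),\qquad V_\epsilon(p)=V(p)+\epsilon\,(1-|p|_2^2),\qquad\epsilon\ge0.
$$
Up to a constant, $V_\epsilon$ is the function of [2]. We give $\{V<\infty\}$ the norm $\|p\|=\sum_n(1+n)|p(n)|$. Each set $\{V\le\Lambda\}$ is compact, since it is closed by Fatou's lemma and its tails are uniformly small in this norm.

A *controller state* is $\chi=(p,v_0,\dots,v_{\tau-1})$, with $V(p)<\infty$ and pending controls $v_i\in U$. At step $k$ it equals $\chi_k=(p_k,u_k,\dots,u_{k+\tau-1})$. Its prediction is
$$
\hat p(\chi)=K_{v_{\tau-1}}\cdots K_{v_0}p .
$$
After the choice $v_\tau=u$, the next controller state is $\chi^{u,z}=(\Phi_{v_0,z}p,v_1,\dots,v_\tau)$ with probability $P_{v_0,z}(p)$. When $\tau=0$, we have $\chi=\hat p(\chi)=p$ and $v_0=u$. Put
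$$
Q(\chi,u)=V_\epsilon(\hat p(\chi))-\sum_zP_{v_0,z}(p)\,V_\epsilon(\hat p(\chi^{u,z})),\qquad G(\chi)=\max_{u\in U}Q(\chi,u). \tag{5}
$$
Readings of probability zero are omitted from such sums.

A strategy is *greedy* if $u_{k+\tau}$ maximizes $Q(\chi_k,\cdot)$ after every word of positive probability. The *feedback law* $u_{k+\tau}=f(\chi_k)$ is the greedy law that selects $0$ whenever $0$ is a maximizer, and otherwise breaks ties by any fixed rule. In the ideal set-up this is the law of [2], with its ties specified. For $\epsilon=0$ it uses the criterion of [1].

To define the threshold, let $n\ne\bar n$, $u=\operatorname{sign}(\bar n-n)$ and $\sigma_n=j_u(n)\in(0,1)$. Set
$$
h_n=\begin{cases}\displaystyle\sum_z\frac{a_{u,z}b_{u,z}}{(1-\sigma_n)a_{u,z}+\sigma_nb_{u,z}},&\tau=0,\\[2mm]1,&\tau\ge1,\end{cases}
\qquad
\epsilon_n=\frac{2|n-\bar n|-1}{2(1-\sigma_n)h_n},\qquad\epsilon^*=\min_{n\ne\bar n}\epsilon_n. \tag{6}
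$$
In the ideal set-up, $h_n=0$ and $\epsilon^*=\infty$. In the realistic one, $0<h_n\le1$, because each summand is at most $\sigma_na_{u,z}+(1-\sigma_n)b_{u,z}$. Thus $\epsilon_n>|n-\bar n|-\frac12$, the minimum is attained, and $\frac12<\epsilon^*<\infty$.

**Theorem 1.** *Assume (2), and let the set-up be ideal or realistic.*

*(i) Let $0\le\epsilon<\epsilon^*$ and $V(p_0)<\infty$. Under the feedback law $f$, almost surely,*
$$
\sum_n|n-\bar n|\,p_k(n)\to0
$$
*and $u_k$ is idle at $\bar n$ for all large $k$. Unless the set-up is ideal and $\epsilon=0$, the same holds for every greedy strategy.*

*(ii) If $\epsilon\ge\epsilon^*$, then $(\delta_n,0,\dots,0)$ is an equilibrium under $f$ for some $n\ne\bar n$.*

Say that $\chi$ is *at rest at level $n$* if $p=\delta_n$ and all its pending controls are idle at $n$. The proof of (i), given in Section V, has three steps.

**First Step.** Almost surely, the limit points of $(\chi_k,u_{k+\tau})$ form a nonempty compact set. This set is invariant under all possible readings, and $G$ vanishes on it.

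**Second Step.** Almost surely, some limit point of $\chi_k$ is at rest, and its level is $\bar n$.

**Third Step.** A trajectory with such a limit point almost surely converges to the goal.

### B. General case

Now let $\rho_0\in\mathbb D$ be arbitrary and possibly unknown. The controller starts from a probability vector $p_0$, computes $p_{k+1}=\Phi_{u_k,z_k}p_k$ from the readings of (3), and applies $f$.

**Theorem 2.** *Assume (2), let the set-up be ideal or realistic, and let $0\le\epsilon<\epsilon^*$. Let $\rho_0\in\mathbb D$. Suppose that $V(p_0)<\infty$ and that $p_0(n)>0$ whenever $\langle n|\rho_0|n\rangle>0$. Then, almost surely:*

1. *all $p_k$ are well defined, and $\rho_k\to\bar\rho$ in trace norm;*
2. *if $\bar n\ge1$, then $u_k=0$ for all large $k$;*
3. *if $\bar n\ge1$ and $\rho_0$ has finite photon-number support, then $\limsup_k\frac1k\log\|\rho_k-\bar\rho\|_1<0$.*

The single choice $p_0(n)=2^{-n-1}$ works for all $\rho_0\in\mathbb D$. If $\operatorname{Tr}(\mathbf N^2\rho_0)<\infty$, one may take for $p_0$ the diagonal of $\rho_0$. Thus the state feedback of [2] converges on the whole set where its criterion is finite, which includes all coherent and thermal states.

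*Proof.* Each operator in (1) is diagonal or a weighted shift. Hence the diagonal $q_k$ of $\rho_k$ obeys (4) and determines the probabilities of the readings.

Fix the strategy defined by $p_0$ and $f$, and extend it arbitrarily to words on which the filter is undefined. For a probability vector $q$, let $\mathbb P_q$ be the law of a process $(X_k,z_k)$ with $X_0\sim q$ and
$$
\mathbb P_q(X_{k+1}=n,\ z_k=z\mid X_0,\dots,X_k,\mathcal F_k)=(L_{u_k,z}\delta_{X_k})(n).
$$
Under $\mathbb P_{q_0}$, the readings have the law prescribed by (3), and by Bayes' rule $q_k$ is the law of $X_k$ given $\mathcal F_k$. The same holds for $p_k$ under $\mathbb P_{p_0}$. Since $\mathbb P_q=\sum_nq(n)\mathbb P_{\delta_n}$, we have $\mathbb P_{q_0}\ll\mathbb P_{p_0}$.

By Theorem 1, $\mathbb P_{p_0}$-almost surely the controls are eventually idle at $\bar n$. In particular they are eventually different from $+1$, so $X_k$ is eventually nonincreasing and hence eventually constant. Its limit is $\bar n$, because $\mathbb P_{p_0}(X_k=\bar n)=\mathbb E_{p_0}p_k(\bar n)\to1$. These almost sure statements, and the existence of all $p_k$, pass to $\mathbb P_{q_0}$. This proves item 2.

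Let $E_l=\{X_i=\bar n\text{ for all }i\ge l\}$. For $k\ge l$,
$$
q_k(\bar n)\ge\mathbb P_{q_0}(E_l|\mathcal F_k)\xrightarrow[k\to\infty]{}\mathbb P_{q_0}(E_l|\mathcal F_\infty).
$$
The right side increases to $1$ as $l\to\infty$, so $q_k(\bar n)\to1$. Item 1 follows from the standard inequality $\|\rho_k-\bar\rho\|_1\le2\sqrt{1-q_k(\bar n)}$.

Item 3 follows from item 2 by the likelihood-ratio argument of [10]. The variables $1_{\{z_k=z\}}-P_{u_k,z}(q_k)$ are bounded martingale differences, so the frequency of the reading $z$ tends to $\ell_z(\bar n)$. Take $k_0$ such that $q_{k_0}(\bar n)>0$ and $u_k=0$ for $k\ge k_0$. The vector $q_{k_0}$ has finite support. For each $n\ne\bar n$ in this support, (4) gives
$$
\frac1k\log\frac{q_k(n)}{q_k(\bar n)}\to\sum_z\ell_z(\bar n)\log\frac{\ell_z(n)}{\ell_z(\bar n)}<0 .
$$
Summing the finitely many populations proves the claim. ∎

### C. Damped cavity

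Suppose that after each atom the field relaxes, for a fraction $\kappa$ of the cavity lifetime, towards a thermal state with mean photon number $n_{\rm th}\ge0$. The populations then undergo the transition operator $R_\kappa$, at time $\kappa$, of the birth and death process with rates
$$
n\to n-1:\ (1+n_{\rm th})n,\qquad n\to n+1:\ n_{\rm th}(n+1).
$$
As in [1], the controller accounts for the damping. Thus $L_{u,z}$ is replaced by $R_\kappa L_{u,z}$ in the dynamics, in the prediction and in (5).

**Theorem 3.** *Assume (2), let the set-up be realistic, and fix $n_{\rm th}\ge0$ and $0\le\epsilon<\epsilon^*$. For every $\delta>0$ there is $\kappa_0>0$ with the following property. If $0<\kappa\le\kappa_0$, $\operatorname{Tr}(\mathbf N^2\rho_0)<\infty$, and $p_0$ is the diagonal of $\rho_0$, then every greedy strategy gives*
$$
\liminf_{k\to\infty}\mathbb E\,\langle\bar n|\rho_k|\bar n\rangle\ge1-\delta .
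$$

## IV. EXAMPLES

**A large gain fails under delay.** The simulations of [2] use $\bar n=10$ and $\theta_0=6.28/\sqrt{11}$. Among the gains tested there, $\epsilon=10^3$ has the best mean settling time. For these parameters and any realistic set-up with $\tau\ge1$, formula (6) gives
$$
\tfrac12<\epsilon^*\le\epsilon_{11}=\frac1{2\cos^2(3.14)}<0.501 .
$$
With $\epsilon=10^3$, the law $f$ therefore leaves the state $(\delta_{11},0,\dots,0)$ unchanged forever.

**The tie rule is needed in the ideal set-up.** Let $\epsilon=0$, $\bar n\ge1$ and $\theta_0=2\pi/(\sqrt{\bar n}+\sqrt{\bar n+1})$. Then $(\theta_0/\pi)^2$ is irrational and $s_{\bar n}=s_{\bar n+1}$. Put $p^\pm=\frac12(\delta_{\bar n}+\delta_{\bar n\pm1})$. By (7) below, the maximizers of $Q$ are $\{0,+1\}$ at $p^-$ and $\{0,-1\}$ at $p^+$. A greedy strategy that prefers the resonant atom never leaves $\{p^-,p^+\}$.

## V. PROOF OF THEOREM 1 (DIAGONAL CASE)

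Besides the basic facts on nonnegative supermartingales, we use two results of Lévy [11]. The *zero-one law* states that $\mathbb P(E|\mathcal F_k)\to1_E$ almost surely for $E\in\mathcal F_\infty$. The *conditional Borel–Cantelli lemma* states that, almost surely, events $E_k\in\mathcal F_{k+1}$ occur infinitely often if and only if $\sum_k\mathbb P(E_k|\mathcal F_k)=\infty$.

The next lemma is proved in Appendix A.

**Lemma 1.** *Write $\hat p=\hat p(\chi)$ and $S(\chi,u)=\sum_zP_{v_0,z}(p)\,|\hat p(\chi^{u,z})|_2^2-|\hat p|_2^2$. Then*
$$
Q(\chi,u)=\sum_n\hat p(n)j_u(n)\,[d(n)-d(n+u)]+\epsilon S(\chi,u). \tag{7}
$$
*Moreover:*

*(a) $S$, $Q$ and $G$ are continuous, and $Q(\chi,0)=\epsilon S(\chi,0)\ge0$;*

*(b) if $\chi$ is at rest at level $n\ne\bar n$, then $G(\chi)>0$ if and only if $\epsilon<\epsilon_n$;*

*(c) if $\chi$ is at rest at level $\bar n$ and $u$ is not idle at $\bar n$, then $Q(\chi,u)<0$.*

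Part (ii) of the theorem follows at once. If $\epsilon\ge\epsilon_n$ and $\chi=(\delta_n,0,\dots,0)$, then $G(\chi)=Q(\chi,0)=0$, so $f(\chi)=0$. From now on we assume the hypotheses of (i).

### Proof of the First Step

A *configuration* is $\xi=(\chi,v_\tau)=(p,v_0,\dots,v_\tau)$. If $P_{v_0,z}(p)>0$, a *$z$-successor* of $\xi$ is any configuration $(\Phi_{v_0,z}p,v_1,\dots,v_\tau,w)$ with $w\in U$. A set of configurations is *invariant* if each of its points has a $z$-successor in the set for every reading $z$ of positive probability. This notion does not involve the feedback law.

Let $\Omega$ be the random set of limit points of $\xi_k=(\chi_k,u_{k+\tau})$. Under a greedy strategy,
$$
\mathbb E[V_\epsilon(\hat p(\chi_{k+1}))\mid\mathcal F_k]=V_\epsilon(\hat p(\chi_k))-G(\chi_k),\qquad G\ge0 .
$$
So, almost surely, $V_\epsilon(\hat p(\chi_k))$ is bounded and $\sum_kG(\chi_k)<\infty$. Since $\tau$ atoms change the photon number by at most $\tau$, we have $V(p_k)\le2V(\hat p(\chi_k))+2\tau^2$. Hence the sequence $\xi_k$ stays in a compact set, and $\Omega$ is nonempty and compact. By continuity, $G=0$ on $\Omega$.

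For invariance, fix a countable base of open sets $O$ of the configuration space. Apply the conditional Borel–Cantelli lemma to the events $\{\xi_k\in O,\ z_k=z\}$, for all $O$ and $z$ at once. Let $\xi\in\Omega$ and $P_{v_0,z}(p)>0$. For each $O\ni\xi$, the series $\sum_k1_{\{\xi_k\in O\}}P_{u_k,z}(p_k)$ diverges. So there is a subsequence along which $\xi_k\to\xi$ and $z_k=z$. Along a further subsequence, $u_{k+\tau+1}$ is constant. Then $\xi_{k+1}$ converges to a $z$-successor of $\xi$, which belongs to $\Omega$. ∎

### Proof of the Second Step

It suffices to find a point of $\Omega$ whose controller state is at rest. Its level is then $\bar n$, by Lemma 1(b) and the First Step. Propositions 1 and 2 provide this point in the two set-ups.

Let $\nu(\xi)$ be the smallest $i\in\{0,\dots,\tau\}$ with $v_i=+1$, and let $\nu(\xi)=\tau+1$ if there is none. The following maximum principle is proved in Appendix B.

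**Lemma 2.** *Let $\Gamma$ be a nonempty compact set of configurations, in which every point with $v_0=0$ has a $z$-successor in $\Gamma$ for every $z$. Let $m\in\mathbb N$, $0<\alpha\le1$ and*
$$
H(\xi)=\alpha^{2\nu(\xi)}p(m).
$$
*If $\max_\Gamma H>0$ and $v_0=0$ at every maximizer, then $(\delta_m,0,\dots,0)\in\Gamma$.*

**Proposition 1.** *In the realistic set-up, every nonempty compact invariant set $\Gamma$ contains a point whose controller state is at rest.*

*Proof.* Suppose it does not.

*1. Readings that favor the absence of a jump.* The detector is informative. So there are $\gamma\in(0,1)$ and readings $\zeta_u$, for $u=\pm1$, such that $a_{u,\zeta_u}>0$ and $b_{u,\zeta_u}\le(1-\gamma)a_{u,\zeta_u}$. Then
$$
0<P_{u,\zeta_u}(p)\le a_{u,\zeta_u}(1-\gamma J_u(p)),
$$
and (4) gives, for every $m$,
$$
(\Phi_{u,\zeta_u}p)(m)\ge\frac{1-j_u(m)}{1-\gamma J_u(p)}\,p(m). \tag{8}
$$

Consider the compact set
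$$
\Gamma_1=\{\xi\in\Gamma:v_0=+1\}\cup\{\xi\in\Gamma:v_0=-1,\ \nu(\xi)=\tau+1\}.
$$
On it $J_{v_0}(p)>0$. Indeed, $J_{+1}$ never vanishes. If $J_{-1}(p)=0$, then $p=\delta_0$, and the state is at rest when $\nu(\xi)=\tau+1$. So there is $\beta\in(0,1)$ with $J_{v_0}(p)\ge\beta$ on $\Gamma_1$. Choose $\alpha\in(0,1)$ such that
$$
\alpha^{2\tau+3}>1-\gamma\beta. \tag{9}
$$

*2. Almost trapping levels are empty.* Call $m$ *almost trapping* if $s_m,s_{m+1}\le1-\alpha$. There are arbitrarily large such levels. Indeed, take $m=\lfloor(2\pi l/\theta_0)^2\rfloor$ with $l$ a large integer. Both $\sqrt m$ and $\sqrt{m+1}$ are within $1/(2\sqrt m)$ of $2\pi l/|\theta_0|$, so $s_m,s_{m+1}\le\theta_0^2/(16m)$.

We claim that no point of $\Gamma$ charges an almost trapping level $m$. Otherwise $H=\alpha^{2\nu}p(m)$ has a positive maximum on $\Gamma$. Suppose that a maximizer $\xi$ has $v_0\ne0$, and let $\xi'\in\Gamma$ be a $\zeta_{v_0}$-successor.

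- If $\xi\in\Gamma_1$, then $\nu(\xi')-\nu(\xi)\le\tau+1$. By (8) and (9),
$$
H(\xi')\ge\frac{\alpha^{2\tau+3}}{1-\gamma\beta}H(\xi)>H(\xi).
$$
- If $\xi\notin\Gamma_1$, then $v_0=-1$ and $1\le\nu(\xi)\le\tau$, so $\nu(\xi')=\nu(\xi)-1$. By (8), $H(\xi')\ge\alpha^{-1}H(\xi)>H(\xi)$.

Both cases are impossible, so every maximizer has $v_0=0$. Lemma 2 then gives a point at rest, contrary to our supposition. This proves the claim.

*3. A subset without emitters.* Take a level charged by some point of $\Gamma$, and an almost trapping level $m$ above it. Let $n^*$ be the largest level below $m$ that is charged by some point of $\Gamma$. Then no point of $\Gamma$ charges $n^*+1$. Put
$$
\Gamma_2=\{\xi\in\Gamma:p(n^*)>0\}.
$$
No point of $\Gamma_2$ has $v_0=+1$, because its $\zeta_*$-successors would charge $n^*+1$.

Call a reading $z$ *safe* for $\xi$ if $v_0=0$, or if $v_0=-1$ and $a_{-1,z}>0$. A safe reading has positive probability, and it keeps every charged level charged. So each point of $\Gamma_2$ has a $z$-successor in $\Gamma_2$ for each safe $z$, and at least one reading is safe. Following such successors for $\tau$ steps shows that none of $v_0,\dots,v_\tau$ equals $+1$ on $\Gamma_2$.

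By continuity and compactness, both properties pass to the closure $\Gamma_3$ of $\Gamma_2$. That is, $\nu=\tau+1$ on $\Gamma_3$, and each point of $\Gamma_3$ has a $z$-successor in $\Gamma_3$ for each safe $z$.

*4. The lowest level.* Let $n_*$ be the lowest level charged by some point of $\Gamma_3$, and let $\xi$ maximize $p(n_*)$ on $\Gamma_3$. Suppose that $v_0=-1$ at $\xi$.

- If $n_*\ge1$, the safe reading $\zeta_*$ gives a point of $\Gamma_3$ that charges $n_*-1$. This contradicts the choice of $n_*$.
- If $n_*=0$, note that $\xi\in\Gamma_1$ and $j_{-1}(0)=0$. By (8), the safe reading $\zeta_{-1}$ multiplies $p(0)$ by at least $(1-\gamma\beta)^{-1}>1$. This contradicts maximality.

So every maximizer has $v_0=0$. Lemma 2, applied to $\Gamma_3$ with $H=p(n_*)$, gives a point at rest. This is the final contradiction. ∎

**Proposition 2.** *In the ideal set-up, suppose that the feedback law is $f$, or that $\epsilon>0$ and the strategy is greedy. Then $\Omega$ almost surely contains a point $(\delta_n,v_0)$.*

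*Proof.* Let $w_{u,y}(n)=P_{u,y}(\delta_n)$. In the ideal set-up, $\Phi_{u,y}p$ is a translate of $w_{u,y}\,p/P_{u,y}(p)$. Therefore
$$
S(p,u)=\sum_y\sum_np(n)^2\,\frac{(w_{u,y}(n)-P_{u,y}(p))^2}{P_{u,y}(p)}\ge0 .
$$
Thus $S(p,u)=0$ forces each $w_{u,y}$ to be constant on the support of $p$. For $u=0$ this means that $p$ is a Fock state. If $\epsilon>0$, then $0=G(p)\ge\epsilon S(p,0)$ on $\Omega$, and the proof is complete.

Let $\epsilon=0$. Telescoping gives $\sum_k\mathbb E\,S(p_k,u_k)\le1$, so almost surely $S(p,v_0)=0$ on $\Omega$. Also $Q(p,v_0)=0$ on $\Omega$, since $Q(p_k,u_k)=G(p_k)\to0$. We work on the event that $\Omega$ contains no point $(\delta_n,v_0)$, and reach a contradiction outside a null set.

*1. The control reverses after each jump.* Let $(p,v)\in\Omega$. Then $v\ne0$, and $j_v$ is constant on the support of $p$. This constant is positive, because the support contains a level $n\ge1$. By (7), the equation $Q(p,v)=0$ becomes
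$$
\sum_nn\,p(n)=\bar n-v/2. \tag{10}
$$
A jump translates $p$ by $v$, which gives the mean $\bar n+v/2$. By (10), any successor in $\Omega$ after a jump has the control $-v$.

It follows that there is a random $\beta>0$ such that, for all large $k$,

- $u_k\ne0$ and $J_{u_k}(p_k)\ge\beta$;
- a jump at step $k$ implies $u_{k+1}=-u_k$.

Indeed, a subsequence violating either statement would have a limit point contradicting the preceding paragraph.

*2. Long runs of jumps occur.* Let $E_k^l\in\mathcal F_k$ be the event that jumps occur at the steps $k-l,\dots,k-1$, with $E_k^0$ the sure event. Then
$$
\mathbb P(E_{k+1}^{l+1}|\mathcal F_k)=1_{E_k^l}\,J_{u_k}(p_k).
$$
By the conditional Borel–Cantelli lemma and induction on $l$, runs of every length occur infinitely often. Hence there is a $k$ such that jumps occur at the $2\bar n$ steps starting from $k$, and $u_{k+i}=(-1)^i$ for $0\le i\le2\bar n$.

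*3. The signs cannot alternate for so long.* Put
$$
F_i=\sum_np_k(n)\,s_{n+1}^{\,i+1}\,[2(n-\bar n)+1].
$$
Up to normalization, $p_{k+i}$ places the weight $p_k(n)s_{n+1}^{\,i}$ at $n$ for even $i$, and at $n+1$ for odd $i$. By (7), $Q(p_{k+i},u_{k+i})$ is a positive multiple of $(-1)^{i+1}F_i$. Since $Q(\cdot,0)=0$ and ties are resolved in favor of $0$,
$$
(-1)^iF_i<0,\qquad0\le i\le2\bar n .
$$

The polynomial $\Pi(x)=\prod_{l=1}^{\bar n}(x-s_l)^2$ has the form $\sum_{i=0}^{2\bar n}(-1)^i\lambda_ix^i$ with all $\lambda_i>0$. Consequently,
$$
0>\sum_{i=0}^{2\bar n}(-1)^i\lambda_iF_i=\sum_np_k(n)\,s_{n+1}\,\Pi(s_{n+1})\,[2(n-\bar n)+1].
$$
On the right, the terms with $n<\bar n$ vanish and the others are nonnegative. This is a contradiction. ∎

### Proof of the Third Step

Let $D(p)=\sum_n|n-\bar n|p(n)$. Let $B_r$ be the open set of controller states with $D(p)<r$ and with all pending controls idle at $\bar n$. We have $\|p-\delta_{\bar n}\|\le(2\bar n+3)D(p)$. So, by Lemma 1(a) and (c), there is $r_0\in(0,1]$ such that on $B_{r_0}$ every maximizer of $Q(\chi,\cdot)$ is idle at $\bar n$.

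Let $0<r\le r_0$. While the state is in $B_r$, all applied and newly chosen controls are idle at $\bar n$. Such controls satisfy $D(K_up)\le D(p)$. So $D(p_l)$, stopped on leaving $B_r$, is a nonnegative supermartingale, and the state can leave only by reaching $D\ge r$. The maximal inequality gives, for every greedy strategy,
$$
\mathbb P(\chi_l\in B_r\text{ for all }l\ge k\mid\mathcal F_k)\ge1-D(p_k)/r\qquad\text{on }\{\chi_k\in B_r\}. \tag{11}
$$

Let $E$ be the event that $\chi_l\in B_r$ for all large $l$. By the Second Step and (11), $\limsup_k\mathbb P(E|\mathcal F_k)=1$ almost surely. The zero-one law gives $\mathbb P(E)=1$. Letting $r$ decrease to $0$ along a sequence completes the proof of Theorem 1. ∎

## VI. PROOF OF THEOREM 3 (DAMPED CAVITY)

The vector $p_k$ is the diagonal of $\rho_k$, so only the populations matter. Let $0\le\kappa\le\frac12$. The constants $C,C_1$ below depend only on $\bar n$, $n_{\rm th}$ and $\epsilon$.

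*1. A moment bound uniform in $\kappa$.* Starting from $n$, the birth and death process moves before time $\kappa$ with probability at most $\kappa[(1+2n_{\rm th})n+n_{\rm th}]$. Hence
$$
\sum_n|(R_\kappa p)(n)-p(n)|\le C\kappa\|p\|. \tag{12}
$$
Its first two moments satisfy $\dot m_1=-m_1+n_{\rm th}$ and $\dot m_2=-2m_2+(1+4n_{\rm th})m_1+n_{\rm th}$. Therefore $V(R_\kappa p)=\sum_nd_\kappa(n)p(n)$, where
$$
d_\kappa(n)=e^{-2\kappa}d(n)+A_\kappa n+A'_\kappa,\qquad|A_\kappa|+|A'_\kappa|\le C\kappa. \tag{13}
$$

Since $1-e^{-2\kappa}\ge\kappa$, (12) and (13) give $V_\epsilon(R_\kappa p)\le V_\epsilon(p)-\kappa V(p)+C\kappa\|p\|$. The term $C\|p\|$ is at most $V(p)/2$ plus a constant, and $V\ge V_\epsilon-\epsilon$. So
$$
V_\epsilon(R_\kappa p)\le(1-\kappa/2)V_\epsilon(p)+C_1\kappa. \tag{14}
$$

If the new control is $0$, the next prediction has the form $R_\kappa x_z$, where the probability vectors $x_z$ average to the current prediction. A greedy choice does at least as well as $0$. By (14) and the concavity of $V_\epsilon$,
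$$
\mathbb E[V_\epsilon(\hat p(\chi_{k+1}))|\mathcal F_k]\le(1-\kappa/2)V_\epsilon(\hat p(\chi_k))+C_1\kappa .
$$
Since $\hat p(\chi_k)=\mathbb E[p_{k+\tau}|\mathcal F_k]$, we obtain for $\kappa>0$
$$
\limsup_k\mathbb E\,V(p_k)\le2C_1. \tag{15}
$$

*2. Limits of greedy strategies are greedy.* Fix $\Lambda>0$. The pairs $(\chi_0,\psi)$ with $V(p_0)\le\Lambda$ form a compact metrizable space, when strategies carry the product topology. Call a pair *$\kappa$-greedy* if $\psi$ is greedy from $\chi_0$ in the model with damping $\kappa$.

Let $\kappa_i\to0$, with $\kappa_i=0$ allowed, and consider a convergent sequence of $\kappa_i$-greedy pairs. Along any fixed word of readings, the controls are eventually independent of $i$. By (4), (12) and (13), the unnormalized population vectors after this word converge in $\ell^1$ and have bounded second moments. They therefore converge in $\|\cdot\|$. So the probability of the word converges. If its limit is positive, the controller state and its prediction converge too.

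Marking the damping by a superscript, the computation giving (7) yields
$$
Q^\kappa(\chi,u)-Q^\kappa(\chi,0)=\sum_n\hat p^\kappa(n)j_u(n)[d_\kappa(n)-d_\kappa(n+u)]+\epsilon\,[S^\kappa(\chi,u)-S^\kappa(\chi,0)].
$$
By (13), the increments of $d_\kappa$ differ from those of $d$ by at most $C\kappa(1+n)$. The terms $S^\kappa$ converge as in Appendix A. So these differences converge after every word of positive limiting probability, and the limit pair is $0$-greedy. In addition, $\mathbb E\,p_T(\bar n)$ converges for each fixed $T$.

In particular, the set $\mathcal S$ of $0$-greedy pairs is compact.

*3. A uniform horizon.* Fix $0<r\le r_0$. In the realistic set-up, Theorem 1 covers all greedy strategies. So for each pair in $\mathcal S$ there is a $t$ with $\mathbb P(\chi_t\in B_{r^2})>1-r$. Since $B_{r^2}$ is open, this inequality persists in a neighborhood of the pair in $\mathcal S$. On that neighborhood, (11) and $1-p(\bar n)\le D(p)$ give
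$$
\mathbb E[1-p_T(\bar n)]\le3r\qquad\text{for all }T\ge t .
$$
A finite cover yields one $T$ that works on all of $\mathcal S$. By part 2 and compactness, there is $\kappa_0\in(0,\frac12]$ such that $\mathbb E[1-p_T(\bar n)]\le4r$ for every $\kappa$-greedy pair with $\kappa\le\kappa_0$ and $V(p_0)\le\Lambda$.

*4. Conclusion.* Apply the last bound conditionally on $\mathcal F_k$, on the event $\{V(p_k)\le\Lambda\}$. For $0<\kappa\le\kappa_0$, (15) and Markov's inequality give
$$
\limsup_k\mathbb E[1-p_{k+T}(\bar n)]\le4r+2C_1/\Lambda .
$$
Choosing $r$ and $\Lambda$ so that the right side is at most $\delta$ proves the theorem. ∎

## VII. CONCLUDING REMARKS

In both set-ups, and with ties resolved in favor of the dispersive probe, the squared distance alone is a stabilizing criterion. The extra term of [2] is not needed for convergence. In the realistic set-up it creates a false equilibrium as soon as its gain reaches the value (6).

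We have not treated an error-free detector combined with a positive delay. Theorem 3 gives no rate in $\kappa$. Our model also omits some features of the apparatus of [1], such as random numbers of atoms per sample, different interaction times for emitters and absorbers, and a fixed schedule of sensor samples.

## APPENDIX

### A. Proof of Lemma 1

By linearity,
$$
\sum_zP_{v_0,z}(p)\,\hat p(\chi^{u,z})=K_{v_\tau}\cdots K_{v_0}p=K_u\hat p. \tag{16}
$$
Since $V$ is linear, its contribution to (5) is $V(\hat p)-V(K_u\hat p)$. This is the sum in (7).

*(a)* The operators $L_{u,z}$ are bounded for $\|\cdot\|$, and $d(n)-d(n+u)=O(1+n)$. So the sum in (7) is continuous. Each term $P_{v_0,z}(p)|\hat p(\chi^{u,z})|_2^2$ is continuous where $P_{v_0,z}(p)>0$, and is bounded by $P_{v_0,z}(p)$. Its extension by zero is therefore continuous. Finally, $S(\chi,0)\ge0$ by (16) and the convexity of $|\cdot|_2^2$.

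*(b)* At rest, $\hat p=\delta_n$, so $S(\chi,\cdot)\le0$. Let $u=\operatorname{sign}(\bar n-n)$. By (7), $Q(\chi,0)=0$ and $Q(\chi,-u)\le0$.

If $\tau\ge1$, each $\hat p(\chi^{u,z})$ equals $(1-\sigma_n)\delta_n+\sigma_n\delta_{n+u}$. If $\tau=0$, it is the normalization of $(1-\sigma_n)a_{u,z}\delta_n+\sigma_nb_{u,z}\delta_{n+u}$, whose total mass is the probability of $z$. In both cases $S(\chi,u)=-2\sigma_n(1-\sigma_n)h_n$. Hence
$$
Q(\chi,u)=\sigma_n\big[2|n-\bar n|-1-2\epsilon(1-\sigma_n)h_n\big],
$$
which is positive exactly when $\epsilon<\epsilon_n$.

*(c)* Again $S(\chi,u)\le0$, so (7) gives $Q(\chi,u)\le-j_u(\bar n)<0$. ∎

### B. Proof of Lemma 2

Let $\xi$ be a maximizer, and choose a $z$-successor $\xi^z\in\Gamma$ for each $z$. Since $v_0=0$, we have $\nu(\xi^z)\le\nu(\xi)$. Therefore
$$
\sum_zP_{0,z}(p)H(\xi^z)\ge\alpha^{2\nu(\xi)}\sum_z\ell_z(m)p(m)=H(\xi).
$$
All the weights $P_{0,z}(p)$ are positive, so every $\xi^z$ is a maximizer. Iterating shows that $v_0=\dots=v_\tau=0$ at every maximizer. Thus $p(m)$ has the same positive value at all maximizers.

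Choose $z$ with $\ell_z$ injective. Applying this reading once and twice leaves $p(m)$ unchanged, so
$$
\sum_np(n)\ell_z(n)^i=\ell_z(m)^i,\qquad i=1,2 .
$$
It follows that $\sum_np(n)(\ell_z(n)-\ell_z(m))^2=0$, and hence $p=\delta_m$. ∎

## REFERENCES

[1] X. Zhou, I. Dotsenko, B. Peaudecerf, T. Rybarczyk, C. Sayrin, S. Gleyzes, J.-M. Raimond, M. Brune, and S. Haroche. Field locked to a Fock state by quantum feedback with single photon corrections. *Physical Review Letters*, 108:243602, 2012.

[2] H. B. Silveira, P. S. Pereira da Silva, and P. Rouchon. Stabilization of photon-number states via single-photon corrections: a first convergence analysis under an ideal set-up. arXiv:1503.06933, 2015.

[3] H. B. Silveira, P. S. Pereira da Silva, and P. Rouchon. Stabilization of photon-number states via single-photon corrections: a convergence analysis under imperfect measurements and feedback delays. *European Journal of Control*, 39:106–117, 2018.

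[4] M. Weidinger, B. T. H. Varcoe, R. Heerlein, and H. Walther. Trapping states in the micromaser. *Physical Review Letters*, 82:3795, 1999.

[5] H. Amini, R. A. Somaraju, I. Dotsenko, C. Sayrin, M. Mirrahimi, and P. Rouchon. Feedback stabilization of discrete-time quantum systems subject to non-demolition measurements with imperfections and delays. *Automatica*, 49(9):2683–2692, 2013.

[6] R. Somaraju, M. Mirrahimi, and P. Rouchon. Approximate stabilization of an infinite dimensional quantum stochastic system. arXiv:1103.1724, 2011.

[7] H. J. Kushner. *Introduction to Stochastic Control*. Holt, Rinehart and Winston, 1971.

[8] A. R. Teel, J. Hespanha, and A. Subbaraman. Stochastic difference inclusions: results on recurrence and asymptotic stability in probability. In *Proceedings of the IEEE Conference on Decision and Control*, 2012.

[9] W. Liang, K. Ohki, and F. Ticozzi. Exploring the robustness of stabilizing controls for stochastic quantum evolutions. arXiv:2311.04428, 2023.

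[10] M. Bauer and D. Bernard. Convergence of repeated quantum nondemolition measurements and wave-function collapse. *Physical Review A*, 84:044103, 2011.

[11] D. Williams. *Probability with Martingales*. Cambridge University Press, 1991.
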